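# One round of local communication is not enough on sparse random graphs: Gaussian remote estimation over a low-capacity collision channel that reveals the transmitters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that share a collision channel convey information through their packets and also through their decisions to transmit. We consider $n$ sensors with independent standard Gaussian observations and the channel of Zhang, Vasconcelos, Cui and Mitra, which delivers up to $k$ packets and reveals the indices of the transmitters after a collision. For $k\le n/8$, the optimal centralized mean-squared error per sensor tends to $1/4$, well below the usual top-$k$ benchmark. We determine how many rounds of local communication are needed to approach this value on an Erdős–Rényi graph of fixed mean degree $d\ge2$. With high probability as $n\to\infty$, two rounds come within $O(\ln^2 d/d)$ of it. In contrast, every one-round strategy has error at least $1/4+c$, where $c>0$ is very small but independent of $d$. The lower bound allows unlimited messages and strategies tailored to the graph. It follows from a rigidity theorem: on these graphs, a one-round code that wastes little information has nearly the posterior marginals of a scalar quantizer.

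## I. Introduction

When many sensors report to one receiver, a short exchange among neighbors can improve their use of the shared channel. Each round of this exchange adds delay. It is therefore important to know what the first few rounds can achieve.

Zhang, Vasconcelos, Cui and Mitra [1] study this question for a collision channel of capacity $k$. They optimize a common threshold on the magnitudes of the observations, and they test consensus and quantile schemes on an Erdős–Rényi graph. Their benchmark is the centralized rule that sends the $k$ largest observations. For standard Gaussian data and $k/n=0.1$, its error tends to about $0.56$.

This benchmark is a lower bound whenever undelivered observations are estimated by zero, as in the schemes of [1]. The channel of [1] permits more, because it always reveals who transmitted. If a sensor transmits exactly when its observation is positive, the error is already at most $1-2/\pi\approx0.36$. Sensors that cooperate can use their decisions as the index of a vector quantizer and approach $1/4$.

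The goal of this paper is to find how much local communication the last improvement requires. After one round, a sensor of degree $d$ knows $d+1$ observations, and quantizers of that block length are nearly optimal for large $d$. One might therefore expect one round to suffice. We show that on sparse random graphs it does not, however large the fixed mean degree is, and that two rounds do.

### A. Related Literature

Signaling through transmission decisions appears in the work of Vasconcelos and Martins [2], where asymmetric thresholds are optimal for a channel of capacity one. The top-$k$ benchmark comes from observation-driven scheduling [3]. Later work treats a mean-field model in which collisions reveal no indices [4], and gives further algorithms for distributed top-$k$ selection [5], [6]. Sun and Goyal [7] study communication among sensors that use scalar quantizers.

The closest converse results concern locally encodable source codes, in which each output bit reads a bounded number of symbols. Mazumdar and Pal [8] prove such converses for discrete sources. Any gap that depends only on the number of symbols read must vanish as that number grows, because block codes are locally encodable. Gaps that do not vanish are known for restricted encoders, such as linear ones [9]. We know of no earlier degree-independent gap for arbitrary rules on a random graph.

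Our proof borrows several tools. The pinning argument is due to Montanari [10] and to Raghavendra and Tan [11]. Its use to separate the branches at a vertex follows the rigorous cavity method [12], [13], where the rules are sampled along with the graph. Here they are chosen after the graph is seen, which requires a counting argument in the spirit of Backhausz and Szegedy [14]. Lemma 4 is an entropic relative of the Friedgut–Kalai–Naor theorem [15], and it splits the inputs into two groups as in [16]. The list inequality (6) is the contrastive bound of [17].

### B. Contributions

The observations are independent standard Gaussian variables unless stated otherwise. Statements about $G(n,d/n)$ hold for fixed $d$, with probability tending to one as $n\to\infty$.

- For $k\le n/8$, the centralized optimum tends to $1/4$. On $G(n,d/n)$ with $d\ge 2$, two rounds achieve $1/4+O(\ln^2d/d)$ (Theorem 1). These facts follow from classical coding arguments.

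- For uniform sources on a fixed finite alphabet, every one-round code on $G(n,d/n)$ with small redundancy has posterior marginals that are, on average, nearly uniform on subsets (Theorem 2). The bound depends neither on $d$ nor on the alphabet size.

- Our main result is that, for $k\le n/8$, every one-round strategy on $G(n,d/n)$ has error at least $1/4+c$, for an absolute constant $c>0$ (Theorem 3).

## II. Problem Formulation

The sensors are the vertices of an undirected graph $G$ on $V=\{1,\dots,n\}$. Sensor $i$ observes $X_i$, and these variables are i.i.d. $\mathcal N(0,1)$. Let $N(i)$ be the set of neighbors of $i$, let $N[i]=N(i)\cup\{i\}$, and let $B_t(i)$ be the ball of radius $t$ around $i$.

**Definition 1** ($t$-round strategy). A $t$-round strategy is a family of measurable rules
$$W_i=f_i\big(X_{B_t(i)}\big)\in\{0,1\},\qquad i\in V.$$
Sensor $i$ transmits $(i,X_i)$ if $W_i=1$. In a *centralized* strategy, each $W_i$ may depend on all of $X$.

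**Definition 2** (Collision channel [1]). Let $\mathbb D=\{i:W_i=1\}$. The output $Y$ is $\{(i,X_i):i\in\mathbb D\}$ if $|\mathbb D|\le k$. Otherwise it consists of a collision symbol and the set $\mathbb D$.

**Problem 1.** Minimize
$$\mathcal J=\frac1n\mathbf E\|X-\hat X\|^2,\qquad \hat X=\mathbf E[X\mid Y].$$
We write $\mathcal J_t^\star(G)$ for the infimum over $t$-round strategies and $\mathcal J^\star_{\rm cen}$ for the infimum over centralized strategies.

*Remark 1.* Definition 1 covers all protocols with $t$ rounds, whatever the message size, and the rules may depend on the whole graph. Randomization does not help, since the seed can be given to the fusion center and then fixed.

Logarithms are natural, $h$ is the binary entropy function, and $C$ denotes absolute constants. "With high probability" (w.h.p.) refers to $G\sim G(n,d/n)$ with $d$ fixed and $n\to\infty$. The total correlation of finite random variables is
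$$\mathrm{TC}(Z_1,\dots,Z_m\mid O)=\sum_jH(Z_j\mid O)-H(Z_1,\dots,Z_m\mid O).$$
It bounds the conditional mutual information between any two disjoint groups of the $Z_j$. It does not increase when a component is dropped or replaced by a function of itself and $O$. If $M$ is a function of $(Z,O)$, then
$$\mathrm{TC}(Z\mid M,O)=\mathrm{TC}(Z\mid O)+H(M\mid O)-\sum_jI(Z_j;M\mid O).\tag{1}$$
In particular, conditioning on a function of $O$ and a single component does not increase it.

## III. The Centralized Limit and a Two-Round Scheme

### A. Reduction to the transmission pattern

Let $\mathcal J_W=\frac1n\mathbf E\|X-\mathbf E[X\mid W]\|^2$ be the error when only the pattern $W$ is used. Since $Y$ determines $W$, we have $\mathcal J\le\mathcal J_W$. Since $W$ has $n$ bits, the Gaussian distortion-rate bound gives $\mathcal J_W\ge1/4$.

**Lemma 1.** *If $k\le n/8$, every centralized strategy satisfies*
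$$\mathcal J_W-\tfrac14\le126\left(\mathcal J-\tfrac14\right)+\frac{190}{n}.$$

*Proof:* See Appendix A. ∎

### B. Cluster-based scheme

The next estimate is classical [18]. We include a short proof.

**Lemma 2.** *For every $m\ge1$, there is a quantizer with $2^m$ points whose expected squared error for $\xi\sim\mathcal N(0,I_m)$ is at most $m/4+C\ln(m+1)$.*

*Proof:* It suffices to treat large $m$. Draw $2^m$ independent uniform unit vectors. The cosine of the angle between each of them and $\xi$ has density at least $\frac12(1-u^2)^{m/2}$. Define $u_0>0$ by $1-u_0^2=m^{6/m}/4$. Given $\xi$, each cosine lies in $[u_0-1/m,u_0]$ with probability at least $m^22^{-m-1}$, independently of the others.

Hence, for some codebook, the largest cosine has mean $\mu\ge\sqrt3/2-C\ln m/m$. This cosine is independent of $\|\xi\|$. Scaling the codebook by $\mu\mathbf E\|\xi\|$ gives error $m-\mu^2(\mathbf E\|\xi\|)^2\le m-\mu^2(m-1)$. ∎

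**Theorem 1.** *If $k\le n/8$, then*
$$\frac14-\frac2n\le\mathcal J^\star_{\rm cen}\le\frac14+\frac{C\ln(n+1)}n.$$
*For every fixed $d\ge2$ and any capacity $k$, w.h.p.*
$$\mathcal J_2^\star(G)\le\frac14+\frac{C\ln^2d}{d}.$$

*Proof:* The first statement follows from Lemmas 1 and 2.

For the second, fix $\lceil n\ln d/d\rceil$ leaders. Every other sensor joins an adjacent leader if it has one, and otherwise forms its own cluster. The number of sensors of the latter kind is binomial with mean at most $n/d$. Thus w.h.p. there are $q\le n(\ln d+3)/d$ clusters.

In the first round, each leader collects the observations of its cluster. For a cluster of size $m$, it computes the $m$-bit index given by Lemma 2. In the second round it hands one bit to each member, and these bits are used as the decisions. By concavity,
$$\mathcal J\le\mathcal J_W\le\frac14+C\,\frac qn\ln\Big(1+\frac nq\Big)\le\frac14+\frac{C\ln^2d}d.\qquad∎$$

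*Remark 2.* If $V$ can be partitioned into cliques of size $d$, every sensor can compute the index of its clique after one round. This gives error $1/4+O(\ln d/d)$. The lower bound below therefore cannot be deduced from neighborhood sizes.

## IV. Strategies with One Round of Local Communication

### A. Two information inequalities

For a probability vector $p$ on $[L]=\{1,\dots,L\}$, define
$$\varphi(p)=\min_{z\ge0,\ K\subset[L]}\|p-z\mathbf 1_K\|_1.$$
This function is at most $1$ and is $1$-Lipschitz in $\ell_1$. It vanishes exactly when $p$ is *flat*, that is, uniform on a subset. These are the posteriors produced by a scalar quantizer of a uniform source.

The first lemma says that the posterior is nearly flat if repeating an observation reveals little.

**Lemma 3.** *Let $U$ be uniform on $[L]$ and independent of $\Gamma$. Let $M,M'$ be finite random variables that are conditionally i.i.d. given $(U,\Gamma)$. Then*
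$$\mathbf E\varphi(P_{U\mid M,\Gamma})\le17\sqrt{I(U;M'\mid M,\Gamma)}.$$

*Proof:* Let $p,p',p''$ be the posteriors given $\Gamma$ together with $M$, $M'$ and $(M,M')$, respectively. Bayes' rule gives $p''=pp'/z$, where $z=\sum_xp(x)p'(x)$. Put $\eta=\|p''-p\|_1+\|p''-p'\|_1$. Then
$$\sum_xp(x)\,|p'(x)/z-1|\le\eta,\qquad\|p-p'\|_1\le\eta.$$
Let $K=\{x:|p'(x)/z-1|\le1/2\}$, so that $p(K^c)\le2\eta$. On $K$ we have
$$|p'-z|\le2p'|p'/z-1|\le2p|p'/z-1|+|p-p'|.$$
Therefore $\|p-z\mathbf 1_K\|_1\le6\eta$. Pinsker's inequality and symmetry give $\mathbf E\eta\le2\sqrt{2I(U;M'\mid M,\Gamma)}$. ∎

The second lemma says that a bit which creates little dependence among its inputs is nearly useless to repeat. The bound does not depend on the number of inputs.

**Lemma 4.** *Let $W\in\{0,1\}$ be a function of finite random variables $U=(U_1,\dots,U_m)$, and let $\tau=\mathrm{TC}(U)+\mathrm{TC}(U\mid W)$. Given $U$, draw $W^{(i)}$ from the law $P_{W\mid U_i}$. Then*
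$$\sum_{i=1}^mI(U_i;W^{(i)}\mid W)\le C(\tau^{1/16}+\tau).$$

*Proof:* See Appendix B. ∎

### B. Rigidity of one-round codes

Let $U_1,\dots,U_n$ be i.i.d. and uniform on $[L]$. A *code* $f$ on $G$ is a family of bits $W_i=f_i(U_{N[i]})$. Its redundancy and its distance from flatness are
$$\delta(f)=\frac1n\Big[H(W)-\sum_iI(U_i;W)\Big]\ge0,\qquad\Phi(f)=\frac1n\sum_i\mathbf E\varphi(P_{U_i\mid W}).$$

To combine Lemmas 3 and 4, we need the branches at a typical vertex to be nearly independent given the data away from that vertex. Fix $\varepsilon\in(0,1/2]$, and let the random set $S$ contain each vertex independently with probability $1-\varepsilon$. Information quantities involving $S$ are computed for each value of $S$ and then averaged, unless stated otherwise. Put
$$\Delta=\lceil\ln\ln\ln n\rceil,\qquad\zeta=(\ln n)^{-1/8}.$$

**Definition 3** (Good vertex). Let $A\subset V$ index a set of erased bits, and let $\Pi\subset V$ index a set of revealed variables. A vertex $i$ is *nice* if $B_2(i)$ induces a tree and all its vertices have degree at most $\Delta$ in $G$. Its *branches* are $Z_l=U_{N[l]\setminus\{i\}}$ for $l\in N(i)$. A nice vertex is *good* if $B_2(i)$ avoids $A\cup\Pi$ and
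$$\mathrm{TC}\big((Z_l)_{l\in N(i)}\ \big|\ W_{V\setminus(A\cup N[i])},\,U_{S\setminus B_2(i)},\,U_\Pi\big)\le\zeta.\tag{2}$$

**Lemma 5.** *Fix $d$, $L$ and $\varepsilon$. W.h.p., for every code on $G$ there are sets $A,\Pi,V_0\subset V$ such that:*

1. *$|\Pi|=o(n)$ and $\sum_iI(U_i;W_A\mid W_{V\setminus A},U_\Pi)=o(n)$;*
2. *$|V_0|=n-o(n)$, and every vertex within distance two of $V_0$ is good.*

*The $o(n)$ terms are uniform over codes.*

*Proof:* See Appendix C. ∎

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all fixed $d>0$, $L\ge2$ and $\varepsilon\in(0,1/2]$, w.h.p. every code $f$ on $G$ with $\delta(f)\le\varepsilon^2$ satisfies*
$$\Phi(f)\le C_0\,\varepsilon^{1/32}.$$

*Proof:* See Appendix D. ∎

### C. A lower bound independent of the degree

A nearly optimal Gaussian code must have small redundancy and nearly Gaussian posterior marginals. Theorem 2 makes these two requirements incompatible.

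**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed $d>0$, w.h.p.*
$$\mathcal J_1^\star(G)\ge\frac14+c\qquad\text{for all }k\le n/8.$$

*Proof:* We first pass to a finite alphabet. Let $\Lambda=(\Lambda_{i,a})_{i\in V,\,a\in[L]}$ be i.i.d. $\mathcal N(0,1)$ and independent of $U$. Realize the observations as $X_i=\Lambda_{i,U_i}$. For each value of $\Lambda$, a one-round strategy is a code $f_\Lambda$ for $U$.

Put $m_i=\mathbf E[X_i\mid W]$, and define
$$g_i(x)=2e^{x^2/2-2(x-m_i)^2},\qquad q_i(a)=\frac{g_i(\Lambda_{i,a})}{\sum_bg_i(\Lambda_{i,b})}.\tag{3}$$
The function $g_i$ is the density of $\mathcal N(m_i,1/4)$ relative to $\mathcal N(0,1)$. With $p_i=P_{U_i\mid W,\Lambda}$, we have
$$\mathbf E\ln\big(Lq_i(U_i)\big)=I(U_i;W\mid\Lambda)-\mathbf E\,\mathrm{KL}(p_i\|q_i).\tag{4}$$
Let
$$\beta_L=\mathbf E\ln\big(1+2e^{X_1^2/2}/L\big),\tag{5}$$
which tends to zero as $L\to\infty$ by dominated convergence. Given $(X,U)$, each $g_i(\Lambda_{i,b})$ with $b\ne U_i$ has mean one. Jensen's inequality therefore gives
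$$\mathbf E\ln\big(Lq_i(U_i)\big)\ge\mathbf E\ln g_i(X_i)-\beta_L=\ln2+\tfrac12-2\mathbf E(X_i-m_i)^2-\beta_L.\tag{6}$$
Average (4) and (6) over $i$ and use $H(W\mid\Lambda)\le n\ln2$. This yields
$$\mathbf E\delta(f_\Lambda)+\frac1n\sum_i\mathbf E\,\mathrm{KL}(p_i\|q_i)\le\theta,\qquad\theta=2\big(\mathcal J_W-\tfrac14\big)+\beta_L.\tag{7}$$

Next we show that $q_i$ is not flat. Since $\mathbf Em_i^2\le1$, we have $|m_i|\le2$ with probability at least $3/4$. By the Glivenko–Cantelli theorem, there are absolute constants $c_1>0$ and $L_0$ such that the following holds for $L\ge L_0$. With probability at least $3/4$, every unit interval in $[-5,5]$ contains at least $c_1L$ of the points $\Lambda_{i,1},\dots,\Lambda_{i,L}$.

Suppose that both events occur, and put $v=4m_i/3$. Completing the square in (3) gives
$$q_i(a)=\lambda e^{-\frac32(\Lambda_{i,a}-v)^2}\qquad\text{for some }\lambda\ge1/L.$$
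Points in $[v-\frac12,v+\frac12]$ have $q_i(a)\ge0.68\lambda$. Points in $[v+1,v+2]$ have $e^{-6}\lambda\le q_i(a)\le0.23\lambda$. If $z\le0.45\lambda$, the values of the first kind differ from both $0$ and $z$ by at least $e^{-6}\lambda$. If $z>0.45\lambda$, the same is true of the values of the second kind. Thus $\varphi(q_i)\ge c_1e^{-6}$ with probability at least $1/2$, and
$$\mathbf E\varphi(q_i)\ge c_2:=c_1e^{-6}/2.\tag{8}$$

Theorem 2 holds simultaneously for all codes, so it applies to every $f_\Lambda$. Combining it with (7), (8), and the inequalities of Pinsker and Markov, we obtain
$$c_2\le\mathbf E\Phi(f_\Lambda)+\sqrt{2\theta}\le C_0\varepsilon^{1/32}+\theta/\varepsilon^2+\sqrt{2\theta}.$$
Choose $\varepsilon$ so that $C_0\varepsilon^{1/32}\le c_2/2$. Then $\theta\ge\theta_0$ for an absolute constant $\theta_0>0$. Now choose $L\ge L_0$ with $\beta_L\le\theta_0/2$. Neither choice depends on $d$.

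It follows that w.h.p. every one-round strategy has $\mathcal J_W\ge1/4+\theta_0/4$. For large $n$, Lemma 1 gives the theorem with $c=\theta_0/1000$. ∎

*Remark 3.* The bound on $\mathcal J_W$ does not involve the collision channel. The same separation between one and two rounds therefore holds on $G(n,d/n)$ when each Gaussian sensor has a noiseless one-bit link to the fusion center.

## V. Conclusions

For Gaussian observations and capacity $k\le n/8$, the collision channel of [1] has centralized limit $1/4$. On large Erdős–Rényi graphs of fixed mean degree $d$, the gap to this limit after two rounds tends to zero as $d$ grows. After one round, it stays above a positive constant for every strategy.

Several questions remain. The constant $c$ produced by the proof is far too small to be of numerical use, and the exact one-round limit is unknown. The proof takes $n\to\infty$ before $d$ grows, so it does not cover degrees of order $\ln n$ or larger. Finally, the use of the transmission pattern depends on collisions revealing the indices, and the corresponding question for anonymous collisions is not treated here.

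## Appendix A: Proof of Lemma 1

Put $\xi=\|X-\hat X\|^2-\|X\|^2/4$, so that $\mathbf E\xi=n(\mathcal J-1/4)$. Let $\Omega=\{|\mathbb D|\le k\}$ and $p=\mathbf P(\Omega)$. Since $(y-a)_+\le y^2/(4a)$ and $\operatorname{Var}\|X\|^2=2n$,
$$\mathbf E[\|X\|^2\mathbf 1_\Omega]\le\tfrac54np+2.\tag{9}$$

On $\Omega^c$, the estimate takes at most $2^n$ values. For each fixed vector $u$, we have $\mathbf Ee^{\|X\|^2/2-2\|X-u\|^2}=2^{-n}$. Hence $\mathbf E[e^{-2\xi}\mathbf 1_{\Omega^c}]\le1$, and the inequality $y\le e^y$ gives
$$2\mathbf E[\xi\mathbf 1_{\Omega^c}]\ge-1.$$

Now fix a transmitting set $D$ of size $j\le k$. On $\{\mathbb D=D\}$, the estimate of $X_{D^c}$ is a function $\psi(X_D)$. Gaussian integration gives
$$\mathbf E\exp\Big(\tfrac12\|X\|^2-2\|X_{D^c}-\psi(X_D)\|^2-\tfrac1{16}\|X_D\|^2\Big)=2^{-n+5j/2}.$$
There are at most $e^{nh(1/8)}$ such sets, and $h(1/8)-\frac{11}{16}\ln2<-0.099$. Thus
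$$\mathbf E\big[e^{0.099n-2\xi-\|X\|^2/16}\,\mathbf 1_\Omega\big]\le1.$$
Using $y\le e^y$ and (9), we get $2\mathbf E[\xi\mathbf 1_\Omega]\ge np/50-2$.

Adding the two bounds gives $p\le100(\mathcal J-1/4)+150/n$. The estimate $\hat X\mathbf 1_{\Omega^c}$ is a function of $W$. By (9), it shows that $\mathcal J_W\le\mathcal J+\frac54p+\frac2n$, and the lemma follows. ∎

## Appendix B: Proof of Lemma 4

We use $h(x)\le2\sqrt x$ and $|h(x)-h(y)|\le h(|x-y|)$. We may assume that $p=\mathbf P(W=1)\in(0,1)$.

Order the inputs so that $I_i=I(U_i;W)$ is nonincreasing. Let $Q_1$ and $Q_2$ be the tuples of inputs with odd and even index. The sum of the $I_i$ over either group is at least $\frac12\sum_{i\ge2}I_i$. Since $\mathrm{TC}(Q_j\mid W)\ge0$, the sum over group $j$ is at most $I(Q_j;W)+\mathrm{TC}(Q_j)$. Hence
$$\sum_{i\ge2}I_i\le2\min_jI(Q_j;W)+2\tau.\tag{10}$$

Let $\mu_j$ be the law of $Q_j$, let $\mu_j^w$ be its law given $W=w$, and put $\nu_j=\mu_j^1-\mu_j^0$. Then
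$$p\,\mu_1^1\otimes\mu_2^1+(1-p)\,\mu_1^0\otimes\mu_2^0-\mu_1\otimes\mu_2=p(1-p)\,\nu_1\otimes\nu_2.$$
Compare both the mixture and the product on the left with the joint law of $(Q_1,Q_2)$. Pinsker's inequality gives
$$p(1-p)\|\nu_1\|_1\|\nu_2\|_1\le\sqrt{2I(Q_1;Q_2\mid W)}+\sqrt{2I(Q_1;Q_2)}\le2\sqrt\tau.$$
Let $\alpha_j=\mathbf E|\mathbf P(W=1\mid Q_j)-p|=p(1-p)\|\nu_j\|_1$. Then $\alpha_1\alpha_2\le\sqrt\tau$ and $I(Q_j;W)\le2\sqrt{\alpha_j}$. By (10) and (1),
$$\sum_{i\ge2}I_i\le4\tau^{1/8}+2\tau,\qquad H(W\mid U_1)\le\tau+\sum_{i\ge2}I_i\le4\tau^{1/8}+3\tau.$$

For $i\ge2$, the Markov chain $W-U_i-W^{(i)}$ gives $I(U_i;W^{(i)}\mid W)\le I_i$. For $i=1$, put $\kappa=\mathbf P(W=1\mid U_1)$. Then
$$\mathbf P(W^{(1)}\ne W)=\mathbf E[2\kappa(1-\kappa)]\le H(W\mid U_1).$$
Hence $I(U_1;W^{(1)}\mid W)\le H(W^{(1)}\mid W)\le2\sqrt{H(W\mid U_1)}$. Summing these bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 5

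Call $i$ *tame* if $B_4(i)$ induces a tree and all its vertices have degree at most $\Delta$ in $G$. W.h.p. the following hold:

- **(G1)** The average degree is at most $2d$.
- **(G2)** $\sum_vL^{\deg v+1}\le n\ln\ln n$.
- **(G3)** All but $o(n)$ vertices are tame.

Property (G1) is the law of large numbers for the edge count. The other two follow from Markov's inequality. Indeed, the sum in (G2) has mean at most $nLe^{dL}$. A given vertex is tame with probability $1-o(1)$, since $\mathbf E|B_5(i)|$ is bounded and $B_4(i)$ contains a cycle with probability $O(1/n)$.

Let $\rho=\Delta^{-10}$. Independently of everything else, place each vertex in $A_1$ with probability $\rho$, in $A_2$ with probability $\rho$, and otherwise in neither. Set $A=A_1\cup A_2$.

*Step 1: A sampling property valid for all codes.* Call $i$ a *root* if $i\in A_1$ and $N(i)\subset A_2$. Delete all edges at roots to obtain a graph $G'$, with closed neighborhoods $N'[\cdot]$. Condition on $A_1$, $A_2$, the set of roots, their degrees, and $G'$. The neighborhoods of the roots are then independent uniform subsets of $A_2$ of the prescribed sizes.

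A *scenario* is a choice of rules $(f_v)_{v\notin A}$ and of a set $Q\subset V$. Vertices outside $A$ have the same neighbors in $G$ and $G'$. The conditioning therefore determines the collection of scenarios and, for each scenario, the function
$$T(u_1,\dots,u_j)=\mathrm{TC}\big(U_{N'[u_1]},\dots,U_{N'[u_j]}\mid W_{V\setminus A},U_Q\big).$$
Call the scenario *regular* if the mean of $T$ over $A_2^\Delta$ is at most $n^{-1/2}$. Call a root $i$ *bad* if $\deg i\le\Delta$ and $T(N(i))>n^{-1/4}$.

Suppose that $|A_2|\ge\rho n/2$. A uniform tuple in $A_2^\Delta$ then has distinct entries with probability at least $1/2$, and dropping entries does not increase $T$. In a regular scenario, each root is therefore bad with probability at most $2n^{-1/4}$, independently of the others. The probability of more than $n/\sqrt{\ln n}$ bad roots is at most
$$2^n(2n^{-1/4})^{n/\sqrt{\ln n}}=\exp\big(-(\tfrac14-o(1))\,n\sqrt{\ln n}\big).$$

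Let $\mathfrak F$ be the event that (G2) holds, $|A_2|\ge\rho n/2$, and some regular scenario has more than $n/\sqrt{\ln n}$ bad roots. Any value of the conditioning compatible with (G2) admits at most $2^{n+n\ln\ln n}$ scenarios. A union bound gives $\mathbf P(\mathfrak F)\le e^{-n}$ for large $n$. Thus w.h.p. the graph also satisfies:

- **(G4)** $\mathbf P(\mathfrak F\mid G)\le1/n$.

From now on, fix a graph with (G1)–(G4) and an arbitrary code on it.

*Step 2: Pinning.* Let $v_1,v_2,\dots$ be independent uniform vertices, and put $R_a=U_{N[v_a]}$. Let $r=\lceil n\Delta^{-5}\rceil$, choose $j$ uniformly from $\{0,\dots,r-1\}$, and set $\Pi=\bigcup_{a\le j}N[v_a]$.

Let $e_a$ be the mean of $H(R_{a+1}\mid R_1,\dots,R_a,W_{V\setminus A},U_S)$ over these vertices, $A$ and $S$. By exchangeability, $e_a$ is nonincreasing, and $e_0\le(2d+1)\ln L$. Hence
$$\mathbf E\,\mathrm{TC}(R_{j+1},\dots,R_{j+\Delta}\mid W_{V\setminus A},U_{S\cup\Pi})=\frac1r\sum_{a=0}^{r-1}\sum_{b=0}^{\Delta-1}(e_a-e_{a+b})\le\frac{\Delta^2e_0}r=n^{-1+o(1)}.$$

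Consider the scenario formed by our code and $Q=S\cup\Pi$. Since $N'[u]\subset N[u]$, the last display bounds the expected mean of $T$ over $V^\Delta$. The event $|A_2|<\rho n/2$ has probability at most $e^{-\rho n/8}$. Outside it, restricting to $A_2^\Delta$ multiplies the mean by at most $(2/\rho)^\Delta=n^{o(1)}$. The scenario is therefore regular except with probability $n^{-1/2+o(1)}$. By (G4),
$$\mathbf E[\text{number of bad roots}]\le2n/\sqrt{\ln n}.\tag{11}$$

The chain rule also gives $\sum_{a<r}I(R_{a+1};W_A\mid W_{V\setminus A},R_1,\dots,R_a)\le|A|\ln2$. Since $R_{a+1}$ contains $U_{v_{a+1}}$,
$$\mathbf E\sum_iI(U_i;W_A\mid W_{V\setminus A},U_\Pi)\le2n\Delta^{-5}.\tag{12}$$

*Step 3: From roots to typical vertices.* For given $(A,S,\Pi)$, call a nice vertex $i$ *faulty* if $B_2(i)\setminus N[i]$ avoids $A$ and the left side of (2), before averaging over $S$, exceeds $n^{-1/4}$. This event depends only on $A\setminus N[i]$, $S\setminus B_2(i)$ and $\Pi$. It is therefore independent of
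$$\Omega_i=\{i\in A_1,\ N(i)\subset A_2,\ S\cap B_2(i)=\emptyset\}.$$
Moreover, $\mathbf P(\Omega_i)\ge\rho^{\Delta+1}\varepsilon^{\Delta^2+1}=(\ln n)^{-o(1)}$.

If $i$ is faulty and $\Omega_i$ occurs, then $i$ is a root and $N'[l]=N[l]\setminus\{i\}$ for all $l\in N(i)$. The unaveraged left side of (2) then equals $T(N(i))$, so $i$ is bad. By (11), the expected number of faulty vertices is at most $n(\ln n)^{-1/3}$ for large $n$.

The total correlation in (2) never exceeds $\Delta^2\ln L$. Suppose that $i$ is nice, $B_2(i)$ avoids $A$, and (2) fails. Then $i$ is faulty with probability at least $\zeta/(2\Delta^2\ln L)$ over $S$. The expected number of such vertices is thus at most $n(\ln n)^{-1/5}$.

Let $\mathcal X$ consist of these vertices together with $A\cup\Pi$. We have $\mathbf E|\mathcal X|=O(n\Delta^{-5})$. By (12) and Markov's inequality, we can fix $(A,\Pi)$ so that $|\mathcal X|=O(n\Delta^{-5})$ and part 1 of the lemma holds.

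Let $V_0$ be the set of tame vertices at distance more than four from $\mathcal X$. Any vertex is within distance four of at most $(\Delta+1)^4$ tame vertices, so $|V_0|=n-o(n)$. Every vertex within distance two of $V_0$ is good. ∎

## Appendix D: Proof of Theorem 2

Take $A,\Pi,V_0$ from Lemma 5, and let $n$ be large. We abbreviate $S\setminus\{i\}$ to $S\setminus i$, and write $W_{-i}$ for all bits except $W_i$.

*Step 1: Erasing and revealing.* Let $\bar W=W_{V\setminus A}$. For $i\notin\Pi$,
$$I(U_i;\bar W\mid U_\Pi)\ge I(U_i;W)-I(U_i;W_A\mid\bar W,U_\Pi).$$
Part 1 of Lemma 5 therefore gives
$$H(\bar W\mid U_\Pi)-\sum_iI(U_i;\bar W\mid U_\Pi)\le(\varepsilon^2+o(1))n.\tag{13}$$
Since the $U_i$ are independent, $\sum_iI(U_i;W\mid U_\Pi)\le H(W)$. Hence
$$\sum_{i\notin\Pi}I(U_i;U_\Pi\mid W)=\sum_{i\notin\Pi}\big[I(U_i;W\mid U_\Pi)-I(U_i;W)\big]\le(\varepsilon^2+o(1))n.$$
Compare both $P_{U_i\mid W}$ and $P_{U_i\mid\bar W,U_\Pi}$ with $P_{U_i\mid W,U_\Pi}$. By Pinsker's inequality, replacing the first posterior by the second changes $\Phi$ by at most $2\varepsilon$.

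From now on we set the bits in $A$ to zero, call the resulting vector $W$, and condition every entropy and posterior on $U_\Pi$ without writing it. The $U_i$ remain independent.

*Step 2: Global estimates.* Define
$$r_i=I(U_i;W,U_{S\setminus i}),\qquad s_i=I(U_i;U_{S\setminus i}\mid W),\qquad b_i=H(W_i\mid W_{-i},U_{S\cup\{i\}}).$$
By independence and (13),
$$H(W\mid U_S)\le H(W)-(1-\varepsilon)\sum_iI(U_i;W)\le\varepsilon H(W)+(\varepsilon^2+o(1))n.$$
For each value of $S$, the entropy $H(W\mid U_S)$ bounds both $\sum_{i\notin S}I(U_i;W\mid U_S)$ and $\sum_{i\in S}H(W_i\mid W_{-i},U_S)$. These sums have means $\varepsilon\sum_ir_i$ and $(1-\varepsilon)\sum_ib_i$. Using $s_i=r_i-I(U_i;W)$, $H(W)\le n\ln2$ and (13), we get
$$\sum_ir_i\le2n,\qquad\sum_is_i\le2\varepsilon n,\qquad\sum_ib_i\le3\varepsilon n.\tag{14}$$

For a good vertex $i$, put $O_i=(W_{V\setminus N[i]},U_{S\setminus B_2(i)})$. The variable $U_i$ is independent of $O_i$ and the branches jointly. So (2) still holds with $U_i$ added to the conditioning. In particular,
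$$I(Z_l;Z_{-l}\mid U_i,O_i)\le\zeta,\qquad l\in N(i),\tag{15}$$
where $Z_{-l}$ denotes the other branches. The left side does not increase if we condition further on a function of $Z_l$ and the current conditioning. The same holds with $Z_{-l}$ in place of $Z_l$.

*Step 3: Revealing all neighbors adds little information.* For good $i$, put
$$F_i=(W,U_{(S\cup N(i))\setminus i}),\qquad a_i=I(U_i;F_i\mid W).$$
We claim that
$$a_i\le s_i+2\varepsilon r_i+b_i+2\Delta\zeta.\tag{16}$$

Let $\Gamma=(W_{-i},U_{S\setminus N[i]})$. Given $U_i$, this consists of $O_i$ and functions of single branches. Order $N(i)$, and let $K_l$ be the set of neighbors preceding $l$. By the chain rule and (15),
$$I(U_i;U_l\mid\Gamma,U_{K_l})\le I(U_i,U_{K_l};U_l\mid\Gamma,U_{K_l\cap S})\le I(U_i;U_l\mid\Gamma,U_{K_l\cap S})+\zeta.$$
The last mutual information does not depend on whether $l\in S$. Multiplying by $1-\varepsilon$ and summing over $l$ gives
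$$(1-\varepsilon)I(U_i;U_{N(i)}\mid\Gamma)\le x+\Delta\zeta,\qquad\text{where }x=I(U_i;U_{S\cap N(i)}\mid\Gamma)\le r_i.$$
Therefore
$$I(U_i;U_{N(i)}\mid W_{-i},U_{S\setminus i})=I(U_i;U_{N(i)}\mid\Gamma)-x\le2\varepsilon r_i+2\Delta\zeta.$$
Adding $W_i$ to the conditioning increases the left side by at most $H(W_i\mid W_{-i},U_{S\cup\{i\}})=b_i$. Since $a_i=s_i+I(U_i;U_{N(i)}\mid W,U_{S\setminus i})$, this proves (16).

*Step 4: Most bits create little dependence.* Put $\Theta_l=(W_{-l},U_l,U_{S\setminus N[l]})$ and
$$\tau_l=\mathrm{TC}(U_{N(l)}\mid\Theta_l)+\mathrm{TC}(U_{N(l)}\mid W_l,\Theta_l).$$
If $l$ is good, the first term is at most $\zeta$, by (2) at $l$ and the monotonicity properties of total correlation.

For $i\in N(l)$, put $T_{li}=U_{(S\cap N(l))\setminus i}$ and $w_{li}=I(U_i;T_{li}\mid W_l,\Theta_l)$. The chain rule gives
$$H(W_l\mid\Theta_l)=b_l+I(U_{S\cap N(l)};W_l\mid\Theta_l)\le b_l+\sum_{i\in N(l)}I(U_i;W_l,T_{li}\mid\Theta_l).$$
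Each summand equals $I(U_i;W_l\mid\Theta_l)+w_{li}$. By (1), every good $l$ satisfies
$$\tau_l\le2\zeta+b_l+\sum_{i\in N(l)}w_{li}.\tag{17}$$

We now sum $w_{li}$ over $l$ for a fixed good $i$. Let $K=S\cap N(i)$. Let $\Gamma'$ consist of $W$ and those coordinates of $U_{S\setminus i}$ that belong to no $T_{li}$ with $l\in K$. The quantity defining $w_{li}$ does not depend on whether $l\in S$. Writing the average over $S$ explicitly, we have
$$(1-\varepsilon)\sum_{l\in N(i)}w_{li}=\mathbf E_S\sum_{l\in K}I(U_i;T_{li}\mid\Gamma',T_{<l},T_{>l}),$$
where $T_{<l}$ and $T_{>l}$ collect the earlier and later blocks indexed by $K$. Each term is at most
$$I(U_i;T_{li}\mid\Gamma',T_{<l})+I(T_{>l};T_{li}\mid U_i,\Gamma',T_{<l}).$$
By the chain rule, the first terms contribute at most $s_i$ in total.

For the second term, start from (15) and condition on $(U_l,W_l)$, which is a function of $(U_i,Z_l)$. Everything else in $(\Gamma',T_{<l})$, including $W_i$, is then a function of $Z_{-l}$ and the current conditioning. So each $l$ contributes at most $\zeta$ on average, and
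$$\sum_{l\in N(i)}w_{li}\le2s_i+2\Delta\zeta.$$

Let $V_1=\bigcup_{i\in V_0}N(i)$. Its vertices and all their neighbors are good. Combining the last bound with (17) and (14) gives
$$\sum_{l\in V_1}\tau_l\le8\varepsilon n.\tag{18}$$

*Step 5: Repeating the local bits reveals little.* Fix $i\in V_0$, and put $\Gamma_i=(O_i,U_{N(i)})$ and $M=W_{N[i]}$. Given $U$ and $S$, draw $M'=(W'_l)_{l\in N[i]}$ from the law of $M$ given $(U_i,\Gamma_i)$. Note that $W_i'=W_i$.

The data $F_i$ determine $(M,\Gamma_i)$, which in turn determine $W$. Thus
$$\sigma_i:=I(U_i;M'\mid M,\Gamma_i)\le a_i+I(U_i;M'\mid F_i).$$
By (2), $\mathrm{TC}(W_{N(i)}\mid U_i,\Gamma_i)\le\zeta$. Equivalently, $\mathrm{TC}(W'_{N(i)}\mid U_i,F_i)\le\zeta$. Subadditivity of entropy gives
$$I(U_i;M'\mid F_i)\le\zeta+\sum_{l\in N(i)}I(U_i;W_l'\mid F_i).\tag{19}$$

Given $U$ and $S$, the bit $W_l'$ has mean $\kappa=\mathbf P(W_l=1\mid U_i,\Gamma_i)$. Draw a bit $W_l^{(i)}$ with mean $\tilde\kappa=\mathbf P(W_l=1\mid U_i,\Theta_l)$. Both conditionings contain $(U_i,U_l,O_i)$, and both are determined by $(U_i,U_l,O_i,Z_{-l})$. By (15) and Pinsker's inequality, $\kappa$ and $\tilde\kappa$ are each within $\sqrt{\zeta/2}$ in mean of $\mathbf P(W_l=1\mid U_i,U_l,O_i)$.

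We can therefore couple the two bits so that they differ with probability at most $\sqrt{2\zeta}$. It follows that
$$I(U_i;W_l'\mid F_i)\le I(U_i;W_l^{(i)}\mid F_i)+2(2\zeta)^{1/4}\le I(U_i;W_l^{(i)}\mid W_l,\Theta_l)+2(2\zeta)^{1/4}.\tag{20}$$
The second inequality holds because $F_i$ determines $(W_l,\Theta_l)$, and because the law of $W_l^{(i)}$ given $U$ depends only on $(U_i,\Theta_l)$.

Sum (19) and (20) over $i\in V_0$ and group the terms by $l$. For each $l$, apply Lemma 4 conditionally on $S$ and $\Theta_l$, followed by Jensen's inequality. Since $\Delta\zeta^{1/4}\to0$, we obtain
$$\sum_{i\in V_0}\sigma_i\le\sum_{i\in V_0}a_i+C\sum_{l\in V_1}(\tau_l^{1/16}+\tau_l)+o(n)\le C\varepsilon^{1/16}n,\tag{21}$$
where the last step uses (14), (16), (18) and concavity.

Finally, for $i\in V_0$ the variable $U_i$ is uniform and independent of $\Gamma_i$. Lemma 3 and Pinsker's inequality give
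$$\mathbf E\varphi(P_{U_i\mid W})\le17\sqrt{\sigma_i}+\sqrt{2a_i}.$$
By (14), (16) and (21), these terms sum over $V_0$ to at most $C\varepsilon^{1/32}n$. The remaining vertices contribute $o(n)$. Together with Step 1, this proves $\Phi(f)\le C_0\varepsilon^{1/32}$. ∎
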